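# A short convergence proof for a modified Levenberg–Marquardt method under Hölderian conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ma studied the Levenberg–Marquardt method with parameter $\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta$, where $\theta\in[0,1]$ and $\delta\in[1,2]$. They assumed a $\gamma$-Hölderian local error bound and a $v$-Hölderian Jacobian, with $\gamma(1+v)>1$. We show that these assumptions imply the ordinary local error bound. A short argument then gives local convergence to a solution, with order $q=(1+v)\min\{1,1+v-\delta/2\}$ for the distance to the solution set, provided that $q>1$. This proves the main theorem of Chen and Ma whenever the order they state is at most $q$, in particular whenever $\delta\le 2v$. For all other admissible exponents, an example in the plane shows that their theorem is false as stated.

**Keywords** Nonlinear equations · Levenberg–Marquardt method · Hölderian local error bound · Order of convergence

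**Mathematics Subject Classification** 65K05 · 90C30

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1}$$

has at least one solution. We write $X_*$ for the set of solutions and $\|\cdot\|$ for the Euclidean norm.

The Levenberg–Marquardt (LM) method [1, 2] can converge fast even when the solutions of (1) are not isolated. Chen and Ma [3] analysed a version whose parameter depends on an exponent $\delta\in[1,2]$. They assumed an error bound with exponent $\gamma\in(0,1]$ and Hölder continuity of $J$ with exponent $v\in(0,1]$. Their main theorem [3, Theorem 6] asserts local convergence of order

$$\alpha=\min\{\gamma(1+v),\ \gamma(1+\delta/2),\ 2\gamma(1+v)-\delta\} \tag{2}$$

whenever $\alpha>1$.

Their proof, like the related proofs known to us, carries $\gamma$ through every estimate. We remove $\gamma$ at the start. The condition $\alpha>1$ gives $\gamma(1+v)>1$, and we show that the error bound then also holds with exponent $1$. After that, one estimate for the LM step and a geometric series give the order

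$$q=(1+v)\beta,\qquad\text{where }\ \beta=\min\{1,\ 1+v-\delta/2\}, \tag{3}$$

provided that $q>1$. The only tool needed beyond elementary calculus is the inverse function theorem.

This proves the theorem of Chen and Ma when $\alpha\le q$, which is always the case if $\delta\le2v$, and hence if $J$ is Lipschitz continuous. The restriction $\alpha\le q$ is absent from [3], but it is necessary: we give a counterexample for every admissible choice of exponents with $\alpha>q$. Our proof therefore covers exactly the range in which the theorem is true.

Section 2 recalls the method and the earlier results. Section 3 contains the whole convergence proof. The counterexample is built in Sect. 4, and Sect. 5 summarizes the results.

## 2 The modified Levenberg–Marquardt method

At a point $x$, the LM step with parameter $\lambda(x)>0$ is

$$d(x)=-\left(J(x)^TJ(x)+\lambda(x)I\right)^{-1}J(x)^TF(x). \tag{4}$$

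It is the minimizer of $d\mapsto\|F(x)+J(x)d\|^2+\lambda(x)\|d\|^2$.

Put $\rho(x)=\operatorname{dist}(x,X_*)$, and let $N(x_*,b)$ be the closed ball of radius $b$ about $x_*\in X_*$. The $\gamma$-Hölderian local error bound requires, for some $c>0$, that

$$c\,\rho(x)\le\|F(x)\|^\gamma,\qquad\forall x\in N(x_*,b). \tag{5}$$

The case $\gamma=1$ is the ordinary local error bound. In that case, and for Lipschitz $J$, Yamashita and Fukushima [4] proved quadratic convergence with $\lambda=\|F\|^2$. Fan and Yuan [5] treated $\lambda=\|F\|^\delta$, $\delta\in[1,2]$, by means of the singular value decomposition. Fischer [6] used $\lambda=\|J^TF\|$, and Ma and Jiang [7] used convex combinations of $\|F\|$ and $\|J^TF\|$. The parameter in [3] includes all of these:

$$\lambda(x)=\theta\|F(x)\|^\delta+(1-\theta)\|J(x)^TF(x)\|^\delta. \tag{6}$$

---

**Algorithm 1** The modified LM algorithm of [3]

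**Require:** $x_0\in\mathbb R^n$, $\delta\in[1,2]$, $\theta\in[0,1]$.

For $k=0,1,2,\dots$:

1. If $J(x_k)^TF(x_k)=0$, stop.
2. Compute $d(x_k)$ from (4) and (6), and set $x_{k+1}=x_k+d(x_k)$.

---

We put $d(x)=0$ at stopping points, so that a finite run continues as a constant sequence.

The main theorem of [3] is stated under Assumption 1 below and the condition

$$\gamma>\frac1{1+v},\qquad 2\left(\frac1\gamma-1\right)<\delta<2\gamma(1+v)-1, \tag{7}$$

which is equivalent to $\alpha>1$. It asserts that, for some $r>0$ and every $x_0\in N(x_*,r)$,

- **(A)** $\{x_k\}$ converges to a point of $X_*\cap N(x_*,b/2)$;
- **(B)** $\rho(x_k)\to0$ and $\rho(x_{k+1})=O(\rho(x_k)^\alpha)$.

In [3] the radius $r$ is written in terms of unspecified constants from the preceding lemmas, so we state only its existence.

The closest earlier work is that of Ahookhosh, Aragón Artacho, Fleming and Vuong [8], whose family of parameters contains (6). Their one-step estimates [8, Propositions 2–4] treat the cases $\theta>0$ and $\theta=0$ separately. These estimates give the exponent $q$ when $\gamma=1$, and exponents at most $\gamma q$ in general. They also show that $\gamma(1+v)>1$ forces $J(x_*)$ to be injective when $x_*$ is an *isolated* solution [8, Proposition 1]. Lemma 2 below is the counterpart of that observation for arbitrary solution sets. Further results under Hölderian conditions appear in [9, 10].

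For $\gamma=1$, Behling and Iusem [11] showed that the solution set is locally a manifold; see [12] for related results on minimization. The manifold $M$ in our proof reflects this picture.

## 3 Convergence rate

We work under the hypotheses of [3].

**Assumption 1** There are $x_*\in X_*$, $b>0$ and $\gamma,v\in(0,1]$ such that

(a) the error bound (5) holds for some $c>0$;

(b) $\|J(x)-J(y)\|\le\kappa\|x-y\|^v$ for some $\kappa>0$ and all $x,y\in N(x_*,b)$.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to points tending to $x_*$. We denote by $\bar x$ a point of $X_*$ nearest to $x$. Since $\rho(x)\le\|x-x_*\|$, we have $\bar x\to x_*$ as $x\to x_*$. Integrating (b) along a segment gives

$$F(y)=F(x)+J(x)(y-x)+O(\|y-x\|^{1+v}). \tag{8}$$

Moreover, $F$ is Lipschitz continuous near $x_*$, so

$$\|F(x)\|=O(\rho(x)). \tag{9}$$

The exponent $\gamma$ enters only through the following lemma.

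**Lemma 2** *If Assumption 1 holds and $\gamma(1+v)>1$, then*

$$\rho(y)=O\big(\|J(x)^TF(y)\|\big)\qquad\text{as }x,y\to x_*.$$

*In particular, $\rho(y)=O(\|F(y)\|)$.*

**Proof** Let $J_*=J(x_*)$ and $M=\{x: J_*^TF(x)=0\}$, and let $Q$ be the orthogonal projector onto $\ker J_*$. The map $\Psi(x)=Q(x-x_*)+J_*^TF(x)$ has the positive definite derivative $Q+J_*^TJ_*$ at $x_*$, so it has a Lipschitz local inverse. Its two summands lie in $\ker J_*$ and $(\ker J_*)^\perp$, respectively. Hence $\pi(x)=\Psi^{-1}(Q(x-x_*))$ satisfies

$$\pi(x)\in M,\qquad\|\pi(x)-x\|=O(\|J_*^TF(x)\|). \tag{10}$$

We claim that $F$ vanishes on $M$ near $x_*$. The idea is that $\|F\|^\gamma$ grows sublinearly on $M$, yet can be increased at a linear rate wherever it is positive.

For $y\in M$, the vector $F(y)$ is orthogonal to the range of $J_*$. Thus (8) gives

$$\|F(y)\|^\gamma\le\|F(y)-J_*(y-x_*)\|^\gamma=O(\|y-x_*\|^{\gamma(1+v)})=o(\|y-x_*\|). \tag{11}$$

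For $y\in M\setminus X_*$, put $y'=\pi(2y-\bar y)$. Expanding $F(\bar y)=0$ and $F(2y-\bar y)$ about $y$ and adding, we get $F(2y-\bar y)=2F(y)+O(\rho(y)^{1+v})$. Since $J_*^TF(y)=0$, it follows from (10) that

$$y'=2y-\bar y+O(\rho(y)^{1+v}),\qquad F(y')=2F(y)+O(\rho(y)^{1+v}).$$

By (5), $\rho(y)^{1+v}=o(\|F(y)\|)$. So near $x_*$ we have $\|y'-y\|\le2\rho(y)$ and $\|F(y')\|>\frac32\|F(y)\|$. With $\varepsilon=\frac c2\left((3/2)^\gamma-1\right)$, a second use of (5) yields

$$\|F(y')\|^\gamma-\|F(y)\|^\gamma>2\varepsilon\rho(y)\ge\varepsilon\|y'-y\|. \tag{12}$$

Let $K=M\cap N(x_*,R)$. Take $R>0$ so small that (12) holds on $K\setminus X_*$ and, by (11), $\|F(y)\|^\gamma\le\frac\varepsilon2\|y-x_*\|$ on $K$. Suppose that $F(z)\ne0$ for some $z\in M\cap N(x_*,R/6)$, and let $y$ maximize

$$\psi(y)=\|F(y)\|^\gamma-\varepsilon\|y-z\|$$

over the compact set $K$. From $\psi(y)\ge\psi(z)>0$ we obtain $F(y)\ne0$ and $\|y-z\|<\frac12\|y-x_*\|$. Hence $\|y-x_*\|<R/3$, and $\|y'-x_*\|\le\|y-x_*\|+2\rho(y)<R$. Thus $y'\in K$, while (12) gives $\psi(y')>\psi(y)$. This contradiction proves the claim.

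Consequently $\pi(y)\in X_*$ for all $y$ near $x_*$. By (10), for some constant $C$,

$$\rho(y)\le C\|J_*^TF(y)\|\le C\|J(x)^TF(y)\|+C\|J(x)-J_*\|\,\|F(y)\|.$$

By (9), the last term is at most $\rho(y)/2$ when $x$ and $y$ are near $x_*$. □

Recall $\beta$ and $q$ from (3), and note that $0<v\le\beta\le1$.

**Lemma 3** *If Assumption 1 holds and $\gamma(1+v)>1$, then*

$$\|d(x)\|=O(\rho(x)^\beta),\qquad\rho(x+d(x))=O(\rho(x)^q).$$

**Proof** We may assume $x\notin X_*$, and we omit the argument $x$. By (9) and Lemma 2 with $y=x$, both $\|F\|$ and $\|J^TF\|$ lie between two positive constant multiples of $\rho$. So $\lambda$ lies between two positive constant multiples of $\rho^\delta$, whatever the value of $\theta$. Comparing the minimizer $d$ with $\bar x-x$ and using (8), we find

$$\|d\|^2\le\lambda^{-1}\|F+J(\bar x-x)\|^2+\rho^2=O(\rho^{2+2v-\delta}+\rho^2)=O(\rho^{2\beta}).$$

In particular, $x+d\to x_*$ as $x\to x_*$. By (4), $J^T(F+Jd)=-\lambda d$, so (8) gives

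$$J^TF(x+d)=-\lambda d+O(\|d\|^{1+v})=O(\rho^{\delta+\beta}+\rho^{q})=O(\rho^q),$$

because $\delta\ge1\ge v\beta$. Now apply Lemma 2 with $y=x+d$. □

The main theorem follows by summing a geometric series.

**Theorem 4** *Suppose that Assumption 1 holds, $\gamma(1+v)>1$ and $q>1$. Then there is $r>0$ such that, for every $x_0\in N(x_*,r)$, the iterates of Algorithm 1 converge to some $\tilde x\in X_*\cap N(x_*,b/2)$, and*

$$\rho(x_{k+1})=O(\rho(x_k)^q).$$

*If $\delta\le2v$, then also $\|x_{k+1}-\tilde x\|=O(\|x_k-\tilde x\|^{1+v})$.*

**Proof** By Lemma 3 and $q>1$, there are $C>0$ and $a\in(0,b/2]$ such that

$$\|d(x)\|\le C\rho(x)^\beta,\qquad\rho(x+d(x))\le C\rho(x)^q\le\tfrac12\rho(x),\qquad\forall x\in N(x_*,a).$$

Choose $r>0$ with $r+Cr^\beta/(1-2^{-\beta})\le a$. If $x_0,\dots,x_k\in N(x_*,a)$, then $\rho(x_j)\le2^{-j}r$ for $j\le k$, and so

$$\|x_{k+1}-x_*\|\le r+\sum_{j=0}^k\|d(x_j)\|\le r+Cr^\beta\sum_{j=0}^k2^{-j\beta}\le a.$$

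By induction, all iterates lie in $N(x_*,a)$, the step lengths are summable, and $\rho(x_k)\to0$ at the stated rate. Hence $\{x_k\}$ converges to a point $\tilde x$ of the closed set $X_*\cap N(x_*,a)$.

If $\delta\le2v$, then $\beta=1$ and $q=1+v$, so

$$\|x_{k+1}-\tilde x\|\le C\sum_{j>k}\rho(x_j)\le2C\rho(x_{k+1})\le2C^2\|x_k-\tilde x\|^{1+v}.\qquad\square$$

**Remark 1** Under (7), Theorem 4 gives (A) when $q>1$, and both (A) and (B) when $\alpha\le q$. If $\delta\le2v$, then $\alpha\le1+v=q$ automatically. Theorem 4 also contains [3, Theorem 7], which gives the order $\gamma(1+\delta/2)$ for the iterates when $\delta\le2\gamma v$. For Lipschitz $J$, the convergence is quadratic for all $\gamma>1/2$, $\delta\in[1,2]$ and $\theta\in[0,1]$.

**Remark 2** Several devices above are known. Estimate (10) is the classical Lyusternik estimate for a regular level set, and the use of $\psi$ is in the spirit of Ekeland's principle [13]. The comparison of $d$ with $\bar x-x$ and the induction in Theorem 4 go back to [4]. The identity $J^T(F+Jd)=-\lambda d$ is used for the same purpose in [8, Proposition 4]. The ingredient we add is Lemma 2 for $\gamma<1$ and nonisolated solutions.

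**Remark 3** The proof of [3, Lemma 4] bounds the remainder in (8) by a multiple of $\|d\|^2$, whereas Assumption 1 provides only $\|d\|^{1+v}$. The next section shows that this cannot be repaired when $\alpha>q$. In addition, the lower bound for $\lambda$ in [3, Lemma 2] assumes $v\ge2(1/\gamma-1)$, which does not follow from (7), and the last step of its proof needs $\theta>0$ or $\gamma=1$. Our argument needs neither restriction.

## 4 A counterexample

This section is not needed for the proof of Theorem 4. It shows that no valid case of [3, Theorem 6] has been left out. As is customary for worst-case examples (see, e.g., [14]), we prescribe the iterates first and then interpolate.

**Theorem 5** *Let $v\in(0,1]$, $\delta\in[1,2]$ and $\theta\in[0,1]$, with $\delta>2v$. There is a map $F:\mathbb R^2\to\mathbb R^2$ that satisfies Assumption 1 at $x_*=0$, for this $v$ and every $\gamma\in(0,1]$, and there are starting points arbitrarily close to $0$, such that:*

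*(a) if $q>1$, then $\rho(x_{k+1})/\rho(x_k)^p\to\infty$ for every $p>q$;*

*(b) if $q\le1$, then Algorithm 1 alternates forever between two points that are not solutions.*

**Proof** Here $\beta=1+v-\delta/2\in(0,1)$. Take a small $e_0\in(0,1)$ and set

$$\begin{aligned}
&e_{k+1}=e_k^q, &&\tau_k=1 &&\text{in case (a)},\\
&e_{2j}=e_{2j+1}=2^{-j}e_0, &&\tau_k=(-1)^k &&\text{in case (b)}.
\end{aligned}$$

In both cases $e_{k+1}\le\min\{e_k,e_k^q\}$ and $\sum_k e_k^\beta<\infty$. The constants in $O(\cdot)$ below do not depend on $k$ or $e_0$.

*The iterates.* We shall arrange that, at certain points $z_k$,

$$F(z_k)=\tau_k\,(e_k,\ e_k^{1+v}),\qquad J(z_k)=\operatorname{diag}(1,\ e_k^{\delta/2}). \tag{13}$$

For these data, (6) gives a parameter $\mu_k\in[e_k^\delta,2e_k^\delta]$ determined by $e_k$. The step (4) is $-\tau_k(m_k,\ell_k)$, where

$$m_k=\frac{e_k}{1+\mu_k},\qquad\ell_k=\frac{e_k^{1+v+\delta/2}}{e_k^\delta+\mu_k}\in\left[\tfrac13e_k^\beta,\ \tfrac12e_k^\beta\right].$$

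Define $z_k=(t_k,s_k)=\sum_{j\ge k}(\tau_jm_j,\ell_j)$, so that $z_k\to0$. If $\tau_k=1$, the step takes $z_k$ to $z_{k+1}$. If $\tau_k=-1$, then $e_k=e_{k-1}$ and $\tau_{k-1}=1$, so the step takes $z_k$ back to $z_{k-1}$. We realize (13) by a map of the form

$$F(t,s)=\big(t+h(s),\ g(t,s)\big).$$

*The first component.* Prescribe $h(s_k)=\tau_ke_k-t_k$ and $h'(s_k)=0$. Interpolate by a cubic on each interval $[s_{k+1},s_k]$, which has length $\ell_k$. Put $h=0$ for $s\le0$ and $h=h(s_0)$ for $s\ge s_0$. Since $q\le1+\delta$,

$$|h(s_k)-h(s_{k+1})|\le(e_k-m_k)+e_{k+1}\le2e_k^{1+\delta}+e_k^q=O(\ell_k^{1+v}).$$

Therefore $h'=O(\ell_k^v)$ and $h''=O(\ell_k^{v-1})$ on the $k$th interval. As $h(s)$ and $h'(s)$ tend to $0$ when $s\downarrow0$, the function $h$ is $C^1$ on $\mathbb R$. Fix $e_0$ so small that $|h'|\le1$ and $\ell_k\ge e_k$ for all $k$. The latter is possible because $\beta<1$.

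*The second component.* The discs $D_k=N(z_k,e_k/4)$ are pairwise disjoint, since $s_k-s_j\ge\ell_k\ge e_k\ge e_j$ for $j>k$. Let $\chi$ be a smooth function equal to $1$ near the origin and supported in the interior of $N(0,1/4)$. For $x=(t,s)$, put

$$g(x)=\sum_{k\ge0}\left(\tau_ke_k^{1+v}+e_k^{\delta/2}(s-s_k)\right)\chi\!\left(\frac{x-z_k}{e_k}\right).$$

Because $\delta/2>v$, the derivatives of order $i=0,1,2$ of the $k$th term are $O(e_k^{1+v-i})$. The supports are disjoint, so the series converges in $C^1$, and (13) holds.

*Assumption 1(b).* The bounds on the second derivatives show that $h'$ is $v$-Hölderian on each interval and $\nabla g$ is $v$-Hölderian on each disc, with a common constant $H$. Each of these functions vanishes on the boundaries of its pieces and outside the pieces. If two points lie in no common piece, the segment joining them meets the boundary of any piece containing either point. Hence $h'$ and $\nabla g$ are $v$-Hölderian everywhere, with constant $2H$.

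*Assumption 1(a).* The function $t+h(s)$ is $\sqrt2$-Lipschitz and equals $\pm e_k$ at $z_k$, so it has no zero in $D_k$. Thus $g$ vanishes on the curve $t=-h(s)$. This curve is therefore $X_*$, and it contains $0$. It follows that

$$\rho(x)\le|t+h(s)|\le\min\{\sqrt2\,\rho(x),\ \|F(x)\|\}.$$

So (5) holds with $c=1$ and every $\gamma\in(0,1]$ on any ball about $0$ where $\|F\|\le1$. The same inequalities give $e_k/\sqrt2\le\rho(z_k)\le e_k$.

Now start Algorithm 1 at $z_{2j}$, with $j$ as large as desired. In case (a) it follows the points $z_k$, and $\rho(z_{k+1})/\rho(z_k)^p\ge e_k^{q-p}/\sqrt2\to\infty$. In case (b) it alternates between $z_{2j}$ and $z_{2j+1}$. □

**Corollary 6** *Fix $\gamma,v\in(0,1]$, $\delta\in[1,2]$ and $\theta\in[0,1]$ such that (7) holds. Assertion (A) is valid for all systems satisfying Assumption 1 if and only if $q>1$. Assertion (B) is valid for all such systems if and only if $\alpha\le q$.*

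**Proof** Sufficiency follows from Theorem 4, since $\alpha>1$. Conversely, if $q\le1$ or $q<\alpha$, then $q<1+v$, and so $\delta>2v$. Theorem 5(b) refutes both assertions when $q\le1$, and Theorem 5(a) refutes (B) when $1<q<\alpha$. □

Table 1 illustrates the possibilities. For its first row with $\theta=0$, the exponents in [8, Propositions 3 and 4] are below $1$, so those estimates do not yield (B).

**Table 1** The order $\alpha$ stated in [3] and the exponent $q$

| $\gamma$ | $v$ | $\delta$ | $\alpha$ | $q$ | Local behaviour of Algorithm 1 |
|---|---|---|---|---|---|
| 4/5 | 1 | 2 | 6/5 | 2 | Converges quadratically |
| 1 | 1/2 | 3/2 | 3/2 | 9/8 | Converges; the worst-case order of $\rho(x_k)$ is $9/8$ |
| 1 | 1/4 | 1 | 5/4 | 15/16 | May cycle arbitrarily close to $x_*$ |

## 5 Conclusion

If the Jacobian is $v$-Hölderian and $\gamma(1+v)>1$, a $\gamma$-Hölderian local error bound implies the ordinary one. When also $q>1$, this gives a short proof that the modified LM method converges locally, with order $q$ for the distance to the solution set. This order depends on neither $\gamma$ nor $\theta$. The main theorem of [3] follows when $\alpha\le q$, with a better order when $\alpha<q$, and it fails when $\alpha>q$.
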